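\documentclass[final]{siamltex}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\dist}{\mathop{\mathrm{dist}}}
\newcommand{\near}{\mathrm{near}}
\newcommand{\midd}{\mathrm{mid}}
\newcommand{\far}{\mathrm{far}}
\newcommand{\out}{\mathrm{out}}

\title{Sharp row and memory bounds for high-precision least squares with polyharmonic kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much of an overdetermined kernel least squares problem must be retained in order to solve and update it to high precision. The kernels are the Laplace and polyharmonic Green's functions, including the thin plate spline. Let there be $N$ sources and any number of targets, placed arbitrarily in a fixed cube, and let $L=\log(N/\epsilon)$. We show that the objective is reproduced to normwise precision $\epsilon$ by $\bigO(NL/\log L)$ reweighted rows in 1D (planar kernels on a line), $\bigO(NL)$ in 2D, and $\bigO(N(L/\log L)^2)$ in 3D. All three bounds are optimal up to constants. For every sufficiently large quasi-uniform set of sources and $\exp(-N^{1/6})\le\epsilon\le N^{-C_0}$, with $C_0$ a constant, we construct targets that require this many rows, although the matrix has condition number polynomial in $N$. Under the same assumptions, the number of bits needed to maintain the solution as rows are added or deleted is of order $L$ times the number of rows above, for problems whose size, data, and conditioning are polynomially bounded in $1/\epsilon$.
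\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{ROW AND MEMORY BOUNDS FOR KERNEL LEAST SQUARES}{ROW AND MEMORY BOUNDS FOR KERNEL LEAST SQUARES}

\section{Introduction}
Fitting a radial basis function expansion or a set of point charges to measurements leads to the problem
\begin{equation}
 \min_{u\in\R^N}\|Au-b\|,\qquad A_{ij}=\phi(|x_i-y_j|),
 \label{eqn:ls}
\end{equation}
where $y_1,\dots,y_N$ are distinct sources, $x_1,\dots,x_M$ are targets, and $\|\cdot\|$ is the Euclidean or spectral norm. We take all points in $\Omega=[0,1/4]^d$, with no target at a source, and consider the kernels
\begin{equation}
 \phi(r)=\begin{cases} r^\beta\log r,\quad \beta=0,2,4,\dots, & \mbox{if $d=1,2$},\\ r^\beta,\quad \beta=-1,1,3,\dots, & \mbox{if $d=3$}.\end{cases}
 \label{eqn:kernels}
\end{equation}
These are the Green's functions of the Laplacian and its powers in the plane and in space. The case $d=1$ describes collinear points in the plane, and $r^2\log r$ is the thin plate spline. The size of $\Omega$ serves only to avoid the zero of the logarithm.

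Ho and Greengard \cite{hg} gave a fast solver for (\ref{eqn:ls}) based on the hierarchically block separable structure of $A$. For uniformly distributed points, each solve after precomputation costs $\bigO(M+N)$ in 1D, $\bigO(M+N\log N)$ in 2D, and $\bigO(M+N^{4/3})$ in 3D, and the stored factors have the same size. Observations are added or deleted at the cost of further solves. The constants contain an unspecified power of $\log(1/\epsilon)$, where $\epsilon$ is the precision. This leaves two questions:
\begin{romannum}
 \item Every observation must be read once, but must the storage and the cost of later solves keep growing with $M$?
 \item If not, at what size can the growth be stopped, and how does this size depend on the precision?
\end{romannum}

In this paper, we answer both. Throughout, $N\ge3$, $0<\epsilon\le1/2$, and
$$
 L=\log(N/\epsilon),\qquad g_1(L)=\frac{L}{\log L},\qquad g_2(L)=L,\qquad g_3(L)=\Bigl(\frac{L}{\log L}\Bigr)^2 .
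$$
For any placement of the points, $\bigO(Ng_d(L))$ reweighted rows reproduce the objective to normwise precision $\epsilon$ (Theorem \ref{thm:upper}). The reduced problem is a kernel problem with a diagonal weight, so it can be passed to the solver of \cite{hg}. Conversely, for every large quasi-uniform set of sources and $\exp(-N^{1/6})\le\epsilon\le N^{-C_0}$, there are problems with at most $M$ rows ($M\ge2N$) that cannot be reduced below a constant times $\min\{M,Ng_d(L)\}$ rows, even if new targets may be used (Theorem \ref{thm:lower}). The obstruction does not depend on the representation. Under the same assumptions, any data structure that supports updating needs as many words of $L$ bits. For problems whose size, data, and conditioning are polynomially bounded in $1/\epsilon$, $\bigO(Ng_d(L))$ words also suffice, with downdating included (Theorem \ref{thm:memory}). Table \ref{tab:bounds} collects these results.

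\begin{table}
 \caption{Worst-case orders of growth when $M$ may be large. The upper bounds hold for all sources. The lower bounds hold for quasi-uniform sources in the range (\ref{eqn:range}). The memory model is that of section \ref{sec:updating}.}
 \label{tab:bounds}
 \begin{center}\footnotesize
 \begin{tabular}{cll}
  \hline
  $d$ & Weighted rows & Memory (bits)\\
  \hline
  $1$ & $\Theta(NL/\log L)$ & $\Theta(NL^2/\log L)$\\
  $2$ & $\Theta(NL)$ & $\Theta(NL^2)$\\
  $3$ & $\Theta(NL^2/\log^2L)$ & $\Theta(NL^3/\log^2L)$\\
  \hline
 \end{tabular}
 \end{center}
\end{table}

{\em Remark}. For uniform sources, balancing near and far fields as in the fast multipole method \cite{fmm} suggests $NL$ rows in 1D and 2D and $NL^2$ in 3D. This count turns out to be sharp only in 2D. The reason is that least squares depends on {\em products} of two kernel functions, for which a third, intermediate zone is useful.

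Row reduction is well understood for general matrices. Carath\'eodory's theorem preserves the objective exactly with $\bigO(N^2)$ rows, a fact used in Tchakaloff subsampling \cite{psv} and in fast regression \cite{mjf}. Spectral sparsification \cite{bss} gives relative error $\epsilon$ with $\bigO(N/\epsilon^2)$ rows \cite{bdm}, which is no better once $\epsilon\le N^{-1/2}$. Streaming regression requires memory quadratic in $N$ \cite{cw}, but that bound uses unrestricted rows, whereas a row of (\ref{eqn:ls}) has only $d$ degrees of freedom. The kernel coresets of \cite{pt,zp} concern density estimates and weighted averages. For the kernels (\ref{eqn:kernels}), recent work treats ranks of blocks of $A$ \cite{kga}, compression of the inverse interpolation matrix \cite{afm}, and fast interpolation \cite{go}; see \cite{mo} for a survey of direct solvers. We are not aware of earlier sharp row or memory bounds for (\ref{eqn:ls}). Our lower bounds rest on metric entropy. The use of entropy to measure the information carried by products of solutions of elliptic equations goes back at least to Mandache \cite{mandache}, who used entropy estimates to prove instability of an inverse problem.

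Section \ref{sec:prelim} prepares the kernel expansions and a covering of $\Omega$, and section \ref{sec:algorithm} gives the reduction algorithm. In section \ref{sec:products}, we show that many products of kernel functions are numerically independent. This yields the lower bound on rows in section \ref{sec:lower} and on memory in section \ref{sec:updating}. Section \ref{sec:conclusion} discusses what remains open.

\section{Expansions and shells}
\label{sec:prelim}
Write $a_j(x)=\phi(|x-y_j|)$ and $a(x)=(a_1(x),\dots,a_N(x))^\trans$, so that $A^\trans A=\sum_i a(x_i)a(x_i)^\trans$. Put $d'=\max\{1,d-1\}$. The letters $C$, $c$, and $\theta$ denote positive constants that may change from line to line. They depend only on $d$ and $\beta$ and, in the lower bounds, on the uniformity parameter $\gamma$ of section \ref{sec:products}. All distances in $\Omega$ are less than $1/2$.

\subsection{Truncated expansions}
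We use the multipole estimate in the following form. For $v\neq0$, let $\phi_m(z,v)$ be the Taylor polynomial of degree less than $m$ of $z\mapsto\phi(|z-v|)$ about $z=0$.

\begin{lemma}
\label{lem:expansion}
Let $t\ge4$, $|z|\le|v|/t$, and $|v|,|z-v|\le1/2$. Then
$$
 \bigl|\phi(|z-v|)-\phi_m(z,v)\bigr|\le C(2/t)^m\,\bigl|\phi(|z-v|)\bigr| .
$$
If $\vartheta$ is the angle between $z$ and $v$, then
\begin{equation}
 \phi_m(z,v)=\sum_{i<m}|z|^i|v|^{\beta-i}\bigl[p_i(\cos\vartheta)+\tilde p_i(\cos\vartheta)\log|v|\bigr]
 \label{eqn:form}
\end{equation}
for polynomials $p_i,\tilde p_i$ of degree at most $i$. Moreover, all the polynomials $\phi_m(\cdot,v)$ lie in one space of dimension at most $Cm^{d'}$.
\end{lemma}

\begin{proof}
With $\zeta=|z|/|v|$, we have $|z-v|^2=|v|^2(1-2\zeta\cos\vartheta+\zeta^2)$. The zeros of this quadratic lie on the unit circle, and $|\log|v||\ge\log2$. Hence $\phi(|z-v|)$ is analytic in $\zeta$ on the complex disk $|\zeta|\le1/2$ and bounded there by $C|\phi(|v|)|$. For the given $z$, $|\phi(|v|)|$ is comparable to $|\phi(|z-v|)|$. Expanding in $\zeta$ gives (\ref{eqn:form}), and Cauchy's estimate gives the error bound.

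The last claim is trivial for $d=1$. Otherwise, each homogeneous term is annihilated by $\Delta^s$, where $s=(\beta+d)/2$. This operator maps the homogeneous polynomials of degree $i$ onto those of degree $i-2s$, so its null space in degree $i$ has dimension $\bigO((i+1)^{d-2})$.
\end{proof}

\subsection{Covering by shells}
To treat arbitrary sources, we need regions that can span many length scales.

\begin{definition}[shell]
A {\em shell} is a set $S=\{x:r_-\le|x-o|\le r_+\}$ with $o\in\Omega$ and $0\le r_-<r_+$. For $t\ge1$, its {\em enlargement} is $tS=\{x:r_-/t\le|x-o|\le tr_+\}$.
\end{definition}

Balls are shells with $r_-=0$. The next lemma is in the spirit of the sublinear-size nearest neighbor diagrams of Har-Peled and Kumar \cite{hk}. We need the overlap bound to be independent of $K$, so we give a proof.

\begin{lemma}
\label{lem:cover}
Let $2\le n\le N$ and $K\ge8$. Then $\Omega$ is covered by at most $CK^{2d+1}N/n$ shells $S$ such that each $KS$ contains at most $CKn$ sources and each source lies in at most $C$ of the sets $4S$.
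\end{lemma}

\begin{proof}
Let $r_n(x)>0$ be the distance from $x$ to its $n$th nearest source. This function is $1$-Lipschitz, and the open ball of radius $r_n(x)$ about $x$ contains fewer than $n$ sources. Visit the sources $y$ in order of increasing $r_n$, keeping $y$ if its closed ball of radius $r_n(y)$ is disjoint from the balls already kept. The resulting set $P$ has $|P|\le N/n$, and $\dist(y,P)\le2r_n(y)$ for every source $y$. The source $y$ nearest to a point $x$ satisfies $|x-y|\le r_n(x)$ and $r_n(y)\le2r_n(x)$, so
\begin{equation}
 \dist(x,P)\le5r_n(x)\qquad\mbox{for all $x\in\R^d$}.
 \label{eqn:net}
\end{equation}

Order $P$ so that each point is as far as possible from its predecessors. Call this distance $\lambda(p)$, with $\lambda=\infty$ for the first point. The set $P_s=\{p:\lambda(p)\ge s\}$ is $s$-separated, and every point of $P$ is at distance less than $s$ from it. Consider the pairs $(p,s)$ in which $p\in P$ and $s$ is a power of two with $r_n(p)/13\le s\le\min\{\lambda(p),1\}$. By (\ref{eqn:net}), the sets
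$$
 Z(p,s)=\{x\in\Omega: s\le r_n(x)<2s,\ |x-p|\le11s\}
$$
cover $\Omega$. Put $\Lambda=22K$. Call a pair {\em regular} if $r_n(p)\le s/2$ and no point of $P$ has distance from $p$ in $[s/\Lambda,\Lambda s]$.

We first count the irregular pairs. For each $p$, the first condition fails for at most five values of $s$. If the second fails, then some $p'\in P_{s/(2\Lambda)}$ has $0<|p-p'|\le2\Lambda s$. The later of $p$ and $p'$ in the ordering has $s/(2\Lambda)\le\lambda\le2\Lambda s$. This point determines $s$ up to $C\log K$ choices, and then $p\in P_s$ up to $CK^d$ choices. Thus there are at most $CK^{d+1}N/n$ irregular pairs.

For each of them, cover $Z(p,s)$ by $\bigO(K^d)$ balls $S$ of radius $s/(2K)$, centered at a maximal $s/(2K)$-separated subset. Each $KS$ has radius $s/2$ and so contains fewer than $n$ sources. If a source $y$ lies in $4S$, then $3s/4\le r_n(y)\le9s/4$ and $|y-p|\le12s$. This leaves $\bigO(1)$ choices of the pair, and then $\bigO(1)$ choices of the ball.

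For a regular pair, $Z(p,s)$ lies in the shell $T=\{x:s/2\le|x-p|\le11s\}$. For $x\in KT$, regularity gives $\dist(x,P)\ge|x-p|/2$, whence
$$
 |x-p|/10\le r_n(x)\le|x-p|+s/2 .
$$
By the first inequality, $KT$ is covered by $C\log K$ balls with fewer than $n$ sources each. The number $\mu(p,s)$ of sources in $KT$ is therefore at most $Cn\log K$. If a source $y$ lies in $tT$ with $4\le t\le K$, then $s/(20t)\le r_n(y)\le12ts$ and $|y-p|\le11ts$, which leaves at most $Ct^{d+1}$ choices of the pair. Taking $t=4$ bounds the overlap, and taking $t=K$ gives $\sum\mu(p,s)\le CK^{d+1}N$.

It remains to merge these shells. For each $p$, the regular scales form runs of consecutive powers of two. The total number of runs is at most $|P|$ plus the number of irregular pairs. Divide each run into consecutive groups, ending a group as soon as its sum of $\mu(p,s)$ reaches $n$. There are at most $CK^{d+1}N/n$ groups, each with sum at most $CKn$. The union of the shells in a group is a shell, and its enlargements are the unions of their enlargements. These unions and the balls above form the required cover.
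\end{proof}

\section{Algorithm}
\label{sec:algorithm}
We measure precision relative to $\|A\|$, as in \cite{hg}.

\begin{definition}[$\epsilon$-reduction]
An {\em $\epsilon$-reduction} of (\ref{eqn:ls}) with $r$ rows consists of targets $x_i'\in\Omega$, values $b_i'$, and weights $w_i>0$, for $i=1,\dots,r$, such that
\begin{equation}
 \Bigl|\sum_{i=1}^r w_i\bigl(a(x_i')^\trans u-b_i'\bigr)^2-\|Au-b\|^2\Bigr|\le\epsilon\bigl(\|A\|^2\|u\|^2+\|b\|^2\bigr)\quad\mbox{for all $u$}.
 \label{eqn:reduction}
\end{equation}
\end{definition}

The algorithm has two phases. The first depends only on the sources and builds a low-dimensional model of $a(x)a(x)^\trans$ on each shell. The second discards observations one shell at a time.

\subsection{Local models}
\begin{proposition}
\label{prop:model}
Let $0<\delta\le1/100$. The possible targets can be partitioned into regions, and a vector $\tilde a(x)$ and a symmetric matrix $\Gamma(x)$ assigned to each target $x$, so that
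$$
 \|a-\tilde a\|\le\delta\|a\|,\qquad \|aa^\trans-\Gamma\|_F\le5\delta\|a\|^2,\qquad \mathop{\mathrm{tr}}\Gamma=\|\tilde a\|^2 .
$$
The dimensions of the spans of $\tilde a(x)$ and of $\Gamma(x)$ over a region, summed over all regions, are at most $CNg_d(\log(1/\delta))$.
\end{proposition}

\begin{proof}
Let $\ell=\log(1/\delta)$ and $n=\lceil\ell^{d/2}\rceil$. If $n>N$, use one region with $\tilde a=a$ and $\Gamma=aa^\trans$; this suffices because $N^2\le Nn\le CNg_d(\ell)$. Otherwise, apply Lemma \ref{lem:cover} with $K=8$ if $d=2$ and $K=8\ell^{1/20}$ if $d=1,3$. Assign each possible target to one shell containing it.

Fix a shell $S$ with center $o$. Split $a=a^\near+a^\midd+a^\far$ according to whether the source lies in $4S$, in $KS\setminus4S$, or outside $KS$. If $x\in S$ and $y\notin tS$, then one of $x-o$ and $y-o$ is at least $t$ times as long as the other. Lemma \ref{lem:expansion} then applies with $v$ the longer vector and $z$ the shorter. Let $\tilde a^\out$ be the truncation of $a^\midd+a^\far$ at order $q$, and $\tilde a^\far$ that of $a^\far$ at order $m$. We obtain entrywise relative error $\delta$ in both with
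$$
 q\le C\ell,\qquad m\le C\ell/\log K .
$$
Define $\tilde a=a^\near+\tilde a^\out$ and
$$
 \Gamma=a^\near(a^\near)^\trans+a^\near(a^\midd+\tilde a^\far)^\trans+(a^\midd+\tilde a^\far)(a^\near)^\trans+\tilde a^\out(\tilde a^\out)^\trans .
$$
The error bounds follow from the triangle inequality. The trace identity holds because $a^\near$ has support disjoint from that of the other vectors.

Let $n_S$ be the number of sources in $4S$. The terms of $\Gamma$ containing only $a^\near$ and $a^\midd$ occupy at most $Cn_SKn$ entries. The vector $\tilde a^\far(x)$ ranges over a space of dimension at most $Cm^{d'}$. Indeed, its entries for sources beyond the shell are polynomials in $x-o$ from the space in Lemma \ref{lem:expansion}, while its entries for sources in the hole are the values at $y_j-o$ of one polynomial from that space. The terms containing $\tilde a^\far$ thus contribute dimension $Cn_Sm^{d'}$.

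For the last term, write $x-o=r\omega$ with $|\omega|=1$. If $S$ is a ball, every entry of $\tilde a^\out$ and of $\tilde a^\out(\tilde a^\out)^\trans$ is a polynomial in $x$ of degree less than $2q$. Otherwise, by (\ref{eqn:form}), every entry is a combination of the functions
$$
 r^i(\log r)^k\,p(\omega),\qquad |i|\le2q+2|\beta|,\quad 0\le k\le2,\quad \deg p\le2q .
$$
In either case, the entries lie in a function space of dimension $Cq^d$, so the values of this vector and this matrix span at most $Cq^d$ dimensions.

Since $\sum_Sn_S\le CN$, the total dimension is at most
\begin{equation}
 CN\bigl[K\ell^{d/2}+(\ell/\log K)^{d'}+K^{2d+1}\ell^{d/2}\bigr].
 \label{eqn:count}
\end{equation}
For $d=2$, each term in brackets is $\bigO(\ell)$. For $d=1$ and $d=3$, the middle term is $\bigO(g_d(\ell))$, and the others are $\bigO(\ell^{0.65})$ and $\bigO(\ell^{1.85})$, respectively.
\end{proof}

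\subsection{Row reduction}
Set $\delta=\epsilon/(18N)$ and proceed as follows:
\begin{remunerate}
 \item Sort the observations $(x_i,b_i)$ into the regions of Proposition \ref{prop:model}, and associate with each the triple $\Phi_i=(\Gamma(x_i),\,b_i\tilde a(x_i),\,b_i^2)$.
 \item In each region, use Carath\'eodory's theorem for cones to write $\sum\Phi_i=\sum w_i\Phi_i$, where $w_i\ge0$ and the triples with $w_i>0$ are linearly independent. Keep these observations, with their weights.
\end{remunerate}

\begin{theorem}
\label{thm:upper}
For any kernel (\ref{eqn:kernels}), any sources and targets in $\Omega$, and any $b$, the algorithm returns an $\epsilon$-reduction consisting of at most $CNg_d(L)$ of the original observations.
\end{theorem}

\begin{proof}
The number of rows is bounded by Proposition \ref{prop:model}. (The component $b_i^2$ adds one dimension in each nonempty region, where $\tilde a\ne0$ already contributes at least one.) The quantity $u^\trans\Gamma(x_i)u-2b_i\tilde a(x_i)^\trans u+b_i^2$ is linear in $\Phi_i$, so its weighted and unweighted sums agree. It differs from $(a(x_i)^\trans u-b_i)^2$ by at most $6\delta(\|a(x_i)\|^2\|u\|^2+b_i^2)$. We also have $\sum w_ib_i^2=\|b\|^2$ and, by the trace identity,
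$$
 \sum_i w_i\|a(x_i)\|^2\le\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^2\|A\|_F^2\le2\|A\|_F^2 .
$$
The left side of (\ref{eqn:reduction}) is therefore at most $18\delta(\|A\|_F^2\|u\|^2+\|b\|^2)$, and $\|A\|_F^2\le N\|A\|^2$.
\end{proof}

{\em Remark}. Suppose that $A$ has full column rank and condition number $\kappa$. Apply the theorem with precision $\epsilon/\kappa^2$ and with $b$ replaced by the optimal residual, which is orthogonal to the range of $A$. The resulting weights preserve $\|Au-b\|^2$ within a factor $1\pm\epsilon$ for every $u$, using $\bigO(Ng_d(\log(N\kappa/\epsilon)))$ rows.

\section{Products of kernel functions}
\label{sec:products}
We now show that the dimension in Proposition \ref{prop:model} cannot be lowered. Let $h=N^{-1/d}$.

\begin{definition}[quasi-uniform sources]
The sources are {\em $\gamma$-uniform} if the closed balls of radius $\rho=h/\gamma$ about them are disjoint and contained in $\Omega$, while those of radius $\gamma h$ cover $\Omega$.
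\end{definition}

A cell-centered grid is an example. In this section and the next, the sources are $\gamma$-uniform and $N$ is sufficiently large. A ball of radius $r\ge Ch$ in $\Omega$ then contains between $c(r/h)^d$ and $C(r/h)^d$ sources. Let $X$ be the set of points of $\Omega$ at distance at least $\rho/4$ from all sources and from $\partial\Omega$.

\begin{proposition}
\label{prop:independent}
For $C\le\ell\le N^{1/6}$, there is a set $\Pi$ of at least $cNg_d(\ell)$ index pairs such that
\begin{equation}
 F=\sum_{(j,k)\in\Pi}\xi_{jk}a_ja_k,\quad \max|\xi_{jk}|=1\qquad\mbox{implies}\qquad \max_X|\nabla F|\ge N^{-C}e^{-C\ell}.
 \label{eqn:independent}
\end{equation}
\end{proposition}

The proof recovers the largest coefficient from $F$ by analytic continuation. It uses the following geometry. For a length $R$ with $Ch\le R\le1/4$, place $\lfloor1/(4R)\rfloor^d$ cubes of side $R$ in $\Omega$ with disjoint interiors. In the cube with center $o$, let $B$ and $B'$ be the balls of radius $R/20$ about $o-(R/4)e_1$ and $o+(R/4)e_1$, respectively. Every pair in $\Pi$ will have $y_j\in B$ and $y_k\in B'$ for some cube. The balls $B$ together contain at least $cN$ sources.

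\subsection{Propagation of smallness}
The following fact is standard; cf.\ \cite{vessella}.

\begin{lemma}
\label{lem:small}
Let $U\subset\mathbb{C}^n$ be open and connected, $U_0\subset U$ compact, and $\mu>0$. Suppose that $f$ is holomorphic with $|f|\le1$ on $U$, and that $|f|\le\eta$ on a set $E\subset U_0\cap\R^n$ of measure at least $\mu$. Then $|f|\le C\eta^\theta$ on $U_0$, where $C$ and $\theta$ depend only on $U$, $U_0$, and $\mu$.
\end{lemma}

\begin{proof}
For every small $s$, the set $E$ fills at least a fixed fraction of some real cube of side $s$. On the polydisk of radius $s$ about a point of $E$ in this cube, the Taylor polynomial of degree less than $k$ approximates $f$ within $(Cs)^k$. By the multivariate Remez inequality \cite{bg} and Bernstein's growth estimate in each variable, the maximum of this polynomial on the polydisk is at most $C^k$ times its supremum on the part of $E$ in the cube. Hence $|f|\le C^k(\eta+s^k)$ on the polydisk, with $C$ independent of $s$. Fix $s\le1/(2C)$ and choose $k$ to balance the two terms. This gives a bound $C\eta^\theta$ on the polydisk. Hadamard's three-circles theorem, applied along chains of balls of bounded length, extends the bound to $U_0$ with a smaller $\theta$.
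\end{proof}

As a first application, we isolate the function multiplying a given singularity.

\begin{lemma}
\label{lem:ray}
Let $F=a_jf+G$, where $f$ and $G$ are sums of at most $N^2$ terms, each a constant of modulus at most $1$ times at most two factors $a_k$ with $k\ne j$. Suppose that $F$ varies by at most $\eta$ on each component of the set $\{\rho/4\le|x-y_j|\le\rho/2\}\subset X$. Then, for every multi-index $\alpha$,
$$
 |\partial^\alpha f(y_j)|\le|\alpha|!\,(C/\rho)^{|\alpha|}N^C\eta^\theta .
$$
\end{lemma}

\begin{proof}
Restrict to a line $x=y_j+t\omega$ with $|\omega|=1$. All other sources are at distance at least $2\rho$ from $y_j$. As in Lemma \ref{lem:expansion}, $f$ and $G$ therefore extend holomorphically to $|t|<\rho$, where they are bounded by $N^C$. Let $F_0$ be the value of $F$ at $t=\rho/2$.

If $d=3$, then $F=\pm t^\beta f+G$ for $\pm t>0$, and the set in the statement is connected. Each of the two functions $\pm t^\beta f+G-F_0$ is thus at most $\eta$ in modulus on a real segment of length $\rho/4$. Apply Lemma \ref{lem:small} in the variable $t/\rho$ on the annulus $1/8<|t/\rho|<1$, and subtract. This gives
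\begin{equation}
 |t^\beta f|\le N^C\eta^\theta\qquad\mbox{for $|t|=\rho/2$}.
 \label{eqn:circle}
\end{equation}

If $d\le2$, put $t=\rho e^\tau$. The function $(\log\rho+\tau)t^\beta f+G-F_0$ is holomorphic for $-3<\mathrm{Re}\,\tau<0$ and $|\mathrm{Im}\,\tau|<7$, and it is at most $\eta$ in modulus on $[-\log4,-\log2]$. Apply Lemma \ref{lem:small} and subtract the values at $\tau$ and $\tau-2\pi\imath$. This again gives (\ref{eqn:circle}).

Cauchy's estimate now bounds the derivatives of $f$ in every direction $\omega$, and polarization bounds the mixed derivatives.
\end{proof}

\subsection{Proof of Proposition \ref{prop:independent} in 1D and 3D}
Let $m=\lceil\ell/\log\ell\rceil$ and $R=C_1m^2h$, with $C_1$ a large constant. Since $\ell\le N^{1/6}$, we have $R\le1/4$ for large $N$. We choose $(m+1)^{d'}$ partners in $B'$ for each $y_j\in B$, which gives $|\Pi|\ge cNg_d(\ell)$.

Fix $j$ and use the coordinate $v=(y-y_j)/R$, so that $2/5\le|v|\le3/5$ on $B'$. Let $\mathcal H$ be the space of polynomials of degree at most $m$, required to be harmonic if $d=3$. Its dimension is $(m+1)^{d'}$. For $H\in\mathcal H$ with homogeneous parts $H_i$, set
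$$
 H^\sharp(v)=\sum_{i=0}^m\frac{H_i(v)}{|v|^{2i+1}},\qquad \tilde H(v)=|v|^{2m+1}H^\sharp(v).
$$
Then $\tilde H$ is a polynomial of degree at most $2m$.

We claim that if $|H^\sharp|\le1$ at the sources in $B'$, then all coefficients of $H$ are at most $m^{Cm}$ in modulus. Indeed, $|\tilde H|\le1$ at these sources, and every point of $B'$ is within $2\gamma/(C_1m^2)$ of one of them in the coordinate $v$. Markov's inequality on a ball gives $\max_{B'}|\nabla\tilde H|\le Cm^2\max_{B'}|\tilde H|$. Hence $|\tilde H|\le2$ on $B'$ if $C_1$ is large. Repeated use of Markov's inequality, followed by Taylor's formula, bounds the coefficients of $\tilde H$ by $m^{Cm}$. If $d=1$, these are also the coefficients of $H$. If $d=3$, then $H=\tilde H$ on the unit sphere, so $|H|\le m^{Cm}$ in the unit ball by the maximum principle, and the same argument bounds its coefficients.

By scaling, the claim shows that $H$ is determined by the values of $H^\sharp$ at the sources in $B'$. Choose as partners $(m+1)^{d'}$ of these sources that maximize the modulus of the interpolation determinant. By Cramer's rule, for each partner $y_k$ there is an $H\in\mathcal H$ such that $H^\sharp$ equals $1$ at $y_k$, vanishes at the other partners, and is bounded by $1$ at all sources in $B'$. Its coefficients are at most $m^{Cm}$.

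Each $H^\sharp$ is a combination of derivatives of the kernel. For $d=1$, where $v>0$ on $B'$, this follows from
$$
 \phi^{(\beta+1+i)}(v)=(-1)^i\beta!\,i!\,v^{-1-i}.
$$
For $d=3$, it follows from $\Delta^{(\beta+1)/2}|v|^\beta=(\beta+1)!/|v|$ and Hobson's formula for homogeneous harmonic polynomials \cite[Chapter 5]{abr},
$$
 H_i(\partial)|v|^{-1}=(-1)^i(2i-1)!!\,H_i(v)|v|^{-2i-1}.
$$
Consequently, with $f_j=\sum_{k}\xi_{jk}a_k$, each coefficient has a representation
\begin{equation}
 \xi_{jk}=\sum_{|\alpha|\le m+\beta+1}e_\alpha R^{|\alpha|-\beta}\,\partial^\alpha f_j(y_j),\qquad \sum_\alpha|e_\alpha|\le m^{Cm}.
 \label{eqn:recover}
\end{equation}

Now let $F$ be as in (\ref{eqn:independent}), let $\eta=\max_X|\nabla F|$, and choose $(j,k)$ with $|\xi_{jk}|=1$. The index $j$ never occurs as a partner, so $F=a_jf_j+G$ has the form required by Lemma \ref{lem:ray}. That lemma, (\ref{eqn:recover}), and $R/\rho\le Cm^2$ give $1\le m^{Cm}N^C\eta^\theta$. Since $m\log m\le C\ell$, this proves (\ref{eqn:independent}).

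\subsection{Proof of Proposition \ref{prop:independent} in 2D}
The preceding argument loses a factor $\log\ell$ because it continues $f_j$ from the scale $h$ to the scale $R$. In the plane, the squared distance factors, and we can work at the scale $R$ throughout.

Take $R=h\sqrt\ell$ and let $\Pi$ consist of all pairs with $y_j\in B$ and $y_k\in B'$ in the same cube. Each ball contains between $c\ell$ and $C\ell$ sources, so $|\Pi|\ge cN\ell$. Regard the sources as complex numbers. For $x=(x^{(1)},x^{(2)})\in\mathbb{C}^2$, put $z=x^{(1)}+\imath x^{(2)}$ and $w=x^{(1)}-\imath x^{(2)}$. With $\nu=\beta/2$, we have locally
$$
 a_j=\tfrac12(z-y_j)^\nu(w-\bar y_j)^\nu\bigl[\log(z-y_j)+\log(w-\bar y_j)\bigr].
$$
The product $a_ja_k$ has four terms. The one with both logarithms in $z$ is a polynomial of degree $\beta$ in $w$, and vice versa. These two are annihilated by $(\partial_z\partial_w)^{\beta+1}$. Hence
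$$
 G:=4(\partial_z\partial_w)^{\beta+1}F=\sum_{(j,k)\in\Pi}\xi_{jk}\bigl[\psi_{jk}(z)\psi_{kj}^*(w)+\psi_{kj}(z)\psi_{jk}^*(w)\bigr],
$$
where $\psi^*(w)=\overline{\psi(\bar w)}$ and
$$
 \psi_{jk}(z)=\partial_z^{\beta+1}\bigl[(z-y_j)^\nu(z-y_k)^\nu\log(z-y_j)\bigr].
$$
Expansion in powers of $z-y_j$ shows that $\psi_{jk}$ is rational. Its only pole is at $y_j$, with order $\nu+1$ and leading coefficient $(-1)^\nu(\nu!)^2(y_j-y_k)^\nu$.

Let $\eta=\max_X|\nabla F|$, choose $(j,k)$ with $|\xi_{jk}|=1$, and consider its cube, with center $o$. All sources occurring in $F$ are at distance at least $R/5$ from $o$. Thus $\partial_zF$ is holomorphic and bounded by $N^C$ on the ball of radius $R/10$ about $o$ in $\mathbb{C}^2$. The set $X$ fills at least half of the real disk of radius $R/20$ about $o$, since it omits only disks of radius $\rho/4$ inside disjoint disks of radius $\rho$. Lemma \ref{lem:small}, rescaled by $R$, and Cauchy's estimate give $|G|\le N^C\eta^\theta$ on the real disk of radius $R/40$.

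Let $V\subset\mathbb{C}$ be the open cube with the closed disks of radius $R/15$ concentric with $B$ and $B'$ removed. The rational function $G$ is holomorphic and bounded by $N^C$ on the connected domain $\{z\in V,\ \bar w\in V\}$. After rescaling by $R$, this domain is fixed. A second application of Lemma \ref{lem:small} therefore gives
\begin{equation}
 |G|\le N^C\eta^\theta\qquad\mbox{for $z\in\mathcal C$ and $\bar w\in\mathcal C'$},
 \label{eqn:torus}
\end{equation}
where $\mathcal C$ and $\mathcal C'$ are the circles of radius $R/10$ concentric with $B$ and $B'$.

Define
$$
 p_j(z)=(z-y_j)^\nu\prod_{y_i\in B,\ i\ne j}\Bigl(\frac{z-y_i}{y_j-y_i}\Bigr)^{\nu+1},
$$
and define $p_k$ in the same way from $B'$. The $i$th nearest neighbor of $y_j$ is at distance at least $ch\sqrt i$. If the product has $n$ factors, then on $\mathcal C$
$$
 |p_j|\le\prod_{i=1}^n\Bigl(\frac{C\ell}{i}\Bigr)^{(\nu+1)/2}=\Bigl(\frac{(C\ell)^n}{n!}\Bigr)^{(\nu+1)/2}\le e^{C\ell},
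$$
and likewise for $p_k$ on $\mathcal C'$. Integrate $p_j(z)p_k^*(w)G$ over the torus in (\ref{eqn:torus}). The polynomials cancel every enclosed pole other than $z=y_j$ and $w=\bar y_k$, and they make these two simple. Only the term $\xi_{jk}\psi_{jk}(z)\psi_{kj}^*(w)$ contributes, and
$$
 \frac1{4\pi^2}\Bigl|\oint\!\!\oint p_j(z)p_k^*(w)\,G\,dz\,dw\Bigr|=(\nu!)^4|y_j-y_k|^\beta\ge N^{-C}.
$$
Comparison with (\ref{eqn:torus}) gives $1\le e^{C\ell}N^C\eta^\theta$. This completes the proof of Proposition \ref{prop:independent}.

\section{Lower bounds}
\label{sec:lower}
From now on, the lower bounds assume that
\begin{equation}
 \exp(-N^{1/6})\le\epsilon\le N^{-C_0},\qquad N\ge N_0,
 \label{eqn:range}
\end{equation}
where $C_0$ and $N_0$ are sufficiently large in terms of $d$, $\beta$, and $\gamma$. The exponents in the factors $N^C$ below do not depend on $C_0$, so these factors can be absorbed into any fixed power of $1/\epsilon$. Note also that $L\le2\log(1/\epsilon)$.

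\subsection{A family of target sets}
Independence of the products allows us to encode information in the positions of the targets. No row weights are needed.

\begin{proposition}
\label{prop:family}
Let the sources be $\gamma$-uniform, assume (\ref{eqn:range}), and let $M\ge2N$. There are an integer $M'$ with
$$
 c\min\{M,Ng_d(L)\}\le M'\le\min\{M-N,N^2\}
$$
and a family of at least $\epsilon^{-M'/4}$ lists of $N+M'$ targets, all at distance at least $\rho/8$ from the sources, with the following properties:
\begin{romannum}
 \item The first $N$ targets are common to all lists, and their matrix $A_0$ satisfies $\|A_0^{-1}\|\le N^C$.
 \item The matrix $A$ of each list satisfies $\|A\|\le N^C$.
 \item The Gram matrices $A^\trans A$ of any two lists differ by at least $\epsilon^{3/4}$ in norm.
\end{romannum}
\end{proposition}

\begin{proof}
We use the maximal volume principle twice. Suppose that a compact set $\mathcal W\subset\R^D$ satisfies $\max_{v\in\mathcal W}|\xi^\trans v|\ge\eta>0$ for every unit vector $\xi$. Choose $D$ of its elements as the columns of a matrix $J$ with $|\det J|$ maximal. By Cramer's rule, every $v\in\mathcal W$ is a combination of these columns with coefficients of modulus at most $1$. Hence $\eta\le\sqrt D\,\|J^\trans\xi\|$, i.e., $\sigma_{\min}(J)\ge\eta/\sqrt D$.

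First take $\mathcal W=\{a(x):x\in X\}$. A unit vector $\xi$ has an entry with $|\xi_j|\ge N^{-1/2}$. Lemma \ref{lem:ray}, with $F=\xi^\trans a$ and the constant $f=\xi_j$, gives $\max_X|\xi^\trans a|\ge N^{-C}$. This provides $N$ targets satisfying (i).

Next apply Proposition \ref{prop:independent} with $\ell=c_1L$, where $c_1\le1/2$ is so small that the factor $e^{-C\ell}$ in (\ref{eqn:independent}) is at least $\epsilon^{1/16}$. Then $D=|\Pi|$ satisfies $cNg_d(L)\le D\le N^2$. Put
$$
 \Psi(x)=\bigl(a_j(x)a_k(x)\bigr)_{(j,k)\in\Pi},\qquad \mathcal W=\{\partial_\omega\Psi(x):x\in X,\ |\omega|=1\}.
$$
We obtain points $x_i\in X$ and directions $\omega_i$, for $i=1,\dots,D$, such that the matrix $J$ with columns $\partial_{\omega_i}\Psi(x_i)$ has $\sigma_{\min}(J)\ge N^{-C}\epsilon^{1/16}\ge\epsilon^{1/8}$.

Let $M'=\min\{M-N,D\}$. For $t\in[0,\epsilon^{1/4}]^{M'}$, append the targets $x_i+t_i\omega_i$, $i\le M'$, to the common ones. They lie in $\Omega$ at distance at least $\rho/8$ from the sources, so (ii) holds. They contribute
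$$
 T(t)=\sum_{i\le M'}\Psi(x_i+t_i\omega_i)
$$
to the entries of $A^\trans A$ indexed by $\Pi$. The second derivatives of $\Psi$ at such points are bounded by $N^C$. The Jacobian of $T$ thus differs from the first $M'$ columns of $J$ by at most $N^C\epsilon^{1/4}\le\epsilon^{1/8}/2$, and so
$$
 \|T(t)-T(t')\|\ge\tfrac12\epsilon^{1/8}\|t-t'\| .
$$
Restrict each $t_i$ to the multiples of $\epsilon^{1/2}$. This leaves at least $\epsilon^{-M'/4}$ lists. Their Gram matrices differ by at least $\epsilon^{5/8}/2$ in the Frobenius norm, and hence by at least $\epsilon^{3/4}$ in the spectral norm.
\end{proof}

\subsection{The number of rows}
\begin{theorem}
\label{thm:lower}
Let $\phi$ be a kernel (\ref{eqn:kernels}), let the sources be $\gamma$-uniform, and assume (\ref{eqn:range}). For every $M\ge2N$, there is a list of at most $M$ targets such that $A$ has condition number at most $N^C$ and, for every $b$, every $\epsilon$-reduction has at least $c\min\{M,Ng_d(L)\}$ rows.
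\end{theorem}

\begin{proof}
All lists in Proposition \ref{prop:family} satisfy the bound on the condition number. Suppose that each has, for some $b$, an $\epsilon$-reduction with at most $r\le M'$ rows. Put $v_i=\sqrt{w_i}\,a(x_i')$. Letting $\|u\|\to\infty$ in (\ref{eqn:reduction}) gives
\begin{equation}
 \Bigl\|A^\trans A-\sum_iv_iv_i^\trans\Bigr\|\le\epsilon\|A\|^2\le N^C\epsilon .
 \label{eqn:gram}
\end{equation}
In particular, $\|v_i\|\le N^C$. Every point of $\Omega$ has a source at distance between $1/16$ and $1/2$, so $\|a(x)\|\ge c$, and therefore $w_i\le N^C$ as well.

Classify the possible targets by their nearest source and by their cell in a grid of spacing $\epsilon$. There are at most $N\epsilon^{-d}$ classes. Fix a representative $\hat x$ of each. If $x$ is in the class of $\hat x$, with nearest source $y_j$, then $|a_k(x)-a_k(\hat x)|\le N^C\epsilon$ for all $k\ne j$. Hence each $v_i$ is within $N^C\epsilon$ of one of the planes spanned by $a(\hat x)$ and the $j$th coordinate vector. Take an $\epsilon$-net, containing $0$, of the disk of radius $N^C$ in each plane. Together these nets have at most $\epsilon^{-8}$ points.

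Rounding each $v_i$ to this set changes $\sum v_iv_i^\trans$ by at most $N^C\epsilon$. By (\ref{eqn:gram}) and property (iii), different lists give different rounded $r$-tuples, where we pad with zeros if necessary. Thus $\epsilon^{-8r}\ge\epsilon^{-M'/4}$, and $r\ge M'/32$.
\end{proof}

{\em Remark}. The proof uses only (\ref{eqn:gram}), so it also applies to reductions that preserve the objective within a factor $1\pm\epsilon$.

\section{Updating and downdating}
\label{sec:updating}
A solver need not store rows. It might keep compressed QR factors, an approximation to $A^\trans A$, or a random sketch. The following model includes all of these.

Fix the sources and $\epsilon$. An {\em updating scheme} receives observations $(x_i,b_i)$ one at a time, and its {\em memory} is the number of bits it retains between them. Computation, random bits, and tables that depend only on the sources and $\epsilon$ are free. On request, the scheme must return $\hat u$ with $\|\hat u-A^+b\|\le\epsilon$, provided that the current problem is {\em admissible}:
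$$
 N\le M\le1/\epsilon,\qquad |b_i|\le1,\qquad \epsilon\le\sigma_{\min}(A)\le\|A\|\le1/\epsilon .
$$
The scheme supports {\em downdating} if an earlier observation can be deleted by presenting it again.

\begin{theorem}
\label{thm:memory}
For any kernel (\ref{eqn:kernels}) and any sources in $\Omega$, there is a deterministic updating scheme that supports downdating and has memory at most $CNg_d(L)L$.

Conversely, let the sources be $\gamma$-uniform, assume (\ref{eqn:range}), and let $M\ge2N$. Any updating scheme that handles $M+1$ observations has memory at least $c\min\{M,Ng_d(L)\}L$. This holds even if it does not support downdating and may fail on each request with probability $1/(2N)$.
\end{theorem}

\begin{proof}
For the upper bound, apply Proposition \ref{prop:model} with $\delta=(\epsilon/N)^{10}$. Let $\mathcal V$ be the span of all the matrices $\Gamma(x)$, so that $\dim\mathcal V\le\min\{CNg_d(L),N^2\}$. Fix a basis of $\mathcal V$ that is orthonormal in the Frobenius inner product. For an observation $(x_i,b_i)$, compute the coordinates of the orthogonal projection of $a(x_i)a(x_i)^\trans$ onto $\mathcal V$ and the entries of $b_ia(x_i)$. Round each to an integer multiple of $\delta$, and add these integers to counters. For a deletion, subtract the same integers, so that no error remains from deleted rows.

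For an admissible problem, all sums are bounded by $(N/\epsilon)^C$. It is therefore enough to keep the counters modulo an integer of $CL$ bits. They determine both $A^\trans A$ and $A^\trans b$ within $6N\delta/\epsilon^2$. Since $\|(A^\trans A)^{-1}\|\le\epsilon^{-2}$ and $\|A^+b\|\le\epsilon^{-3/2}$, the solution of the perturbed normal equations has error at most $24N\delta\epsilon^{-11/2}\le\epsilon$.

For the lower bound, present a list from Proposition \ref{prop:family} with all $b_i=0$. Follow it by one more observation, with value $1$, at one of the $N$ common targets. The resulting problem is admissible. If $G$ is the Gram matrix of the list and $a^\trans$ is the new row, then the solution is $u=(G+aa^\trans)^{-1}a$. Because $a^\trans$ already occurs as a row of the list, $a^\trans G^{-1}a\le1$. The Sherman--Morrison formula gives
\begin{equation}
 G^{-1}a=\frac{u}{1-a^\trans u},\qquad 1-a^\trans u=\frac1{1+a^\trans G^{-1}a}\ge\frac12 .
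 \label{eqn:sm}
\end{equation}

For each list, all $N$ possible continuations are answered correctly with probability at least $1/2$. We may thus fix the random bits so that this happens for at least half of the lists. Suppose that two of these lists, with Gram matrices $G$ and $G'$, leave the memory in the same state. Then their solutions differ by at most $2\epsilon$ for every continuation. By (\ref{eqn:sm}), $\|(G^{-1}-G'^{-1})A_0^\trans\|\le N^C\epsilon$. Properties (i) and (ii) now give $\|G-G'\|\le N^C\epsilon$, which contradicts (iii). The scheme therefore has at least $\epsilon^{-M'/4}/2$ states.
\end{proof}

\section{Generalizations and conclusions}
\label{sec:conclusion}
For the Laplace and polyharmonic kernels, once the data have been read, the row dimension $M$ in a solver such as that of \cite{hg} can be replaced by $\bigO(\min\{M,Ng_d(L)\})$. For quasi-uniform sources and precisions in the range (\ref{eqn:range}), this is the worst-case limit of any row reduction, and a general data structure cannot do better by more than a constant factor. In particular, a storage bound of $\bigO(N\log^\alpha(1/\epsilon))$ words of $L$ bits for updating admissible problems is possible throughout this range exactly when $\alpha\ge1$ in 1D and 2D and $\alpha\ge2$ in 3D.

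These are bounds on information. They do not address the factorization costs $N^{3/2}$ and $N^2$ in \cite{hg}, and we have not optimized the running time or the constants. Our lower bounds also leave open the case of moderate precision, $\epsilon>N^{-C_0}$, and that of randomized schemes with constant failure probability.

Finally, it would be interesting to treat the other kernels considered in \cite{hg}. The Yukawa and low-frequency Helmholtz kernels have local expansions of the same size as those used here, but they lack the scale invariance behind Lemma \ref{lem:expansion} and the factorization used in the planar lower bound. The multiquadrics have no real singularity, so Lemma \ref{lem:ray} does not apply, and the answer may depend on the shape parameter.

\end{document}
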